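\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sample Size Formulas for Learning Whom to Treat in Two-Stage Randomized Experiments with Unknown Nonlinear Spillovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage randomized experiments are often run to decide who should be eligible for a program whose effects spill over. We determine how many clusters are needed to learn a treatment rule whose welfare is within $\eps$ of the best in a given class. The average outcome of each cluster may be any function of its entire assignment vector that is smooth of order $s$. We assume neither stratified interference nor additivity, and use no network data. Up to logarithmic factors, and in the worst case over cluster sizes, the required number of clusters is $\eps^{-2-d/s}$ for rules built from $d$ cutoffs and $\eps^{-2-\max(d-1,\,d/s)}$ for linear rules in $d$ covariates. The latter number suffices for every class of VC dimension $d\ge2$. In particular, for linear rules with $d\ge2$ and $s\geq2$, general nonlinear spillovers are no harder than additive ones. The upper bounds are attained by a single-wave two-stage design and come with finite-sample simultaneous confidence intervals. The lower bounds hold for all designs, including sequential ones. By comparison, conventional two-stage designs need a number of clusters that is exponential in the cluster size, and randomizing linear rules across clusters needs $\eps^{-2-d}$.

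\bigskip
\noindent{\bf Keywords:} experimental design, minimax regret, partial interference, policy learning, spillover effects
\end{abstract}

\section{Introduction}

When units do not interfere with one another, the cost of learning a good treatment rule is well understood. For a class of rules with VC dimension $d$, an experiment with order $d/\eps^2$ units is necessary and sufficient to come within $\eps$ of the best rule, and coin flipping is an adequate design (Kitagawa and Tetenov, 2018; see also Athey and Wager, 2021). With spillovers, the value of treating a unit includes its effect on others. That effect may depend on who else is treated.

The usual design for studying spillovers is the two-stage randomized experiment, which randomizes first the treated proportion of each cluster and then the treatments within it (Hudgens and Halloran, 2008; Baird et al., 2018). Jiang, Imai and Malani (2023) derive sample size formulas for its direct and spillover effects. They assume stratified interference, under which the number of treated neighbors matters but their identity does not. They close by asking whether this design, or an extension of it, can be used to construct policies that exploit spillovers. They also raise the possibility of sequential experimentation.

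This paper answers the policy question in the same randomization-based framework. Since stratified interference makes all units equally influential, we drop it. We assume only that the average outcome of a cluster depends on the assignment vector with smoothness of order $s\ge1$. For $s=2$, this means that in a cluster of size $n$ the main effects are of order $1/n$ and the pairwise interactions are of order $1/n^2$. Interactions of all orders may be present, and they may differ arbitrarily across clusters.

There are four contributions. First, we construct a two-stage design whose first stage draws a treatment probability for every unit, so that one cluster measures many small policy changes at once. Its guarantees do not depend on the cluster sizes. Second, we derive a sample size formula for every class of rules with finite VC dimension. Third, we determine the exact exponent for the two most common classes. Apart from logarithms, the minimax regret with $J$ clusters is
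\[
J^{-s/(2s+d)}\ \text{ for rules with $d$ cutoffs},\qquad
\max\{J^{-s/(2s+d)},\,J^{-1/(d+1)}\}\ \text{ for linear rules}.
\]
Sequential experimentation cannot improve these exponents. Thus two classes of the same dimension can behave very differently. As $s$ grows, cutoff rules approach the rate $J^{-1/2}$, whereas linear rules stop improving at $s=d/(d-1)$. Fourth, we show that these rates are out of reach for conventional two-stage designs and, for linear rules with $s>1$, for designs that try one candidate rule in each cluster.

Two articles are closest to this one. Zhang and Imai (2025) learn individualized rules under partial interference without assuming that it is stratified. They use an additive outcome model, or a polynomial extension of it, and obtain regret of order $J^{-1/2}$ for a given design and bounded cluster sizes. Viviano and Rudder (2026) design experiments for large clusters with unknown interference. They perturb the parameter of a smooth stochastic policy, and their regret bounds require comparable clusters and a form of concavity. In contrast, we impose no functional form, comparability or concavity, and we optimize over all designs. Other regret bounds use an observed network (Viviano, 2025; Ananth, 2026), bounded cluster sizes (Dal Torrione, Park and Forastiere, 2026), or repeated experiments on the same units (Wang et al., 2026). Kandiros, Harshaw and S\"avje (2026) develop minimax theory for a single contrast on a known network.

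Several tools come from other fields. Matrix factorizations are used to answer many linear queries at once in local differential privacy (Edmonds, Nikolov and Ullman, 2020), and Gaussian perturbations are a standard way to estimate gradients (Nesterov and Spokoiny, 2017). One of our lower bounds uses ridge functions with vanishing moments, as in Alexander (1990) and Cand\`es (1999). The case $s=1$ is essentially the Lipschitz bandit problem (Kleinberg, Slivkins and Upfal, 2008). The exponent $2+d/s$ is also known for optimizing an $s$-smooth function of $d$ variables (Wang, Balakrishnan and Singh, 2018), and we adapt the usual lower bound for it. The corresponding upper bound does not apply here, because welfare is in general no better than Lipschitz in the parameters of a rule, however large $s$ is.

Section~\ref{sec:example} describes a motivating example, and Section~\ref{sec:setup} gives the formal setting. Section~\ref{sec:method} presents the design, the inference procedure and the sample size formulas. Section~\ref{sec:compare} compares three designs, and Section~\ref{sec:conclusion} concludes. The proofs are in the Supplementary Appendix.

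\section{Eligibility for a Health Insurance Program}\label{sec:example}

The experiment analyzed by Jiang, Imai and Malani (2023) evaluated an extension of India's public hospital insurance to households above the poverty line. Villages were assigned treated proportions of 90\%, 70\% or 50\%, and households were then selected at random. Spillovers may arise because formal insurance displaces informal insurance and because patients compete for hospital capacity.

A government that extends such a program would not select households at random. It might raise an income cutoff, combine cutoffs on several characteristics, or compare a linear score with a threshold. Which households it covers can matter as much as how many. Insuring lenders and insuring borrowers have different effects on informal insurance, and congestion is nonlinear in the number of heavy users. We ask how an experiment should be designed to choose among such rules, and how many clusters it needs.

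\section{Experimental Design and the Policy of Interest}\label{sec:setup}

\subsection{Assumptions}

There are $J$ clusters, and cluster $j$ has $n_j$ units. Unit $i$ in cluster $j$ has covariates $X_{ij}$, which are observed before the experiment. Covariates and potential outcomes are fixed.

\begin{assumption}[Partial Interference]\label{asm:partial}
The potential outcome of unit $i$ in cluster $j$ is a function $Y_{ij}(z)$ of the assignment vector $z\in\{0,1\}^{n_j}$ of its own cluster.
\end{assumption}

Outcomes are measured net of treatment costs. Let $\oY_j(z)=n_j^{-1}\sum_iY_{ij}(z)$. For $v\in\mathbb R^n$, write $\|v\|=n^{-1}\sum_i|v_i|$, so that $\|z-z'\|$ is the fraction of units on which two assignments differ. We write $|\cdot|$ for the Euclidean norm. For a function $f$ of the assignment, let $\Delta_if(z)$ be its value with $z_i$ set to 1 minus its value with $z_i$ set to 0. For a set $S$ of units, let $\Delta_S=\prod_{i\in S}\Delta_i$, with $\Delta_\emptyset f=f$. Then $\Delta_S\oY_j$ is the factorial interaction among the treatments in $S$.

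\begin{assumption}[Smooth Interference of Order $s$]\label{asm:smooth}
Write $s=\ell+\nu\ge1$, where $\ell$ is an integer and $0<\nu\le1$. For all $j$, $z$ and $z'$,
\begin{align*}
|\Delta_S\oY_j(z)|&\le n_j^{-|S|}&&\text{if }|S|\le\ell,\\
|\Delta_S\oY_j(z)-\Delta_S\oY_j(z')|&\le n_j^{-\ell}\,\|z-z'\|^\nu&&\text{if }|S|=\ell .
\end{align*}
\end{assumption}

A known constant on the right-hand sides can be absorbed into the scale of the outcome. Up to such a constant, the assumption holds whenever
\[
Y_{ij}(z)=g_{ij}\Big(z_i,\ \sum_{k\ne i}\omega_{ikj}z_k\Big),\qquad |\omega_{ikj}|\le B/n_j,
\]
and the functions $g_{ij}(0,\cdot)$ and $g_{ij}(1,\cdot)$ have bounded H\"older norms of order $s$. Neither the functions nor the weights need be known. Equal weights give stratified interference with smooth responses. Unequal weights give the dense case of the network model of Li and Wager (2022). The assumption also covers additive spillovers on any network, provided each unit's effect on the cluster total is bounded.

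\subsection{Treatment rules and welfare}

A treatment rule $h$ maps covariates to $\{0,1\}$. It induces the assignment $h_j=(h(X_{1j}),\ldots,h(X_{n_jj}))$ in cluster $j$, and its welfare is
\[
W(h)=\frac1J\sum_{j=1}^J\oY_j(h_j).
\]
We measure the size of a class $\cH$ of rules as follows.

\begin{condition}[Dimension $d\ge 1$]\label{con:dim}
There is a constant $A$ such that, for every finitely supported distribution $Q$ of the covariates and every $\delta\in(0,1]$, any subset of $\cH$ whose distinct members satisfy $Q(h\ne h')>\delta$ has at most $A\delta^{-d}$ elements.
\end{condition}

Condition~\ref{con:dim} holds if $\cH$ has VC dimension $d$ (Haussler, 1995). More generally, it holds if $\cH$ induces $O(m^d)$ assignments on any $m$ units (Matou\v sek, 1999, Lemma 5.14). It therefore holds for the following two classes of rules on $\mathbb R^d$:
\begin{align*}
\text{\emph{cutoff rules}:}\quad&h(x)=\chi\big(\bone(x_1\le t_1),\ldots,\bone(x_d\le t_d)\big),\\
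\text{\emph{linear rules}:}\quad&h(x)=\bone(\theta^\top x>t).
\end{align*}
Here $\chi$ ranges over all Boolean functions, and the other parameters range over all real values. Covariates may be repeated. Hence decision trees with $d$ splits form a finite union of classes of cutoff rules.

\subsection{Designs}

A \emph{design} visits the clusters in turn. It chooses the assignment $Z_j$ using the covariates, external randomness, and all assignments and unit-level outcomes from earlier clusters. This includes every single-wave design. A \emph{procedure} is a design together with a data-dependent choice $\widehat h\in\cH$. Fix $\beta\in(0,0.2]$. A procedure is \emph{$\eps$-accurate} if
\[
\Pr\Big\{W(\widehat h)\ge\max_{h\in\cH}W(h)-\eps\Big\}\ge1-\beta
\]
for all potential outcomes that satisfy Assumptions~\ref{asm:partial} and~\ref{asm:smooth}.

Our upper bounds use only the following single-wave designs. A \emph{treatment assignment mechanism} for cluster $j$ is a way of drawing a vector $p\in[0,1]^{n_j}$. In the first stage of a \emph{generalized two-stage design}, each cluster independently draws a mechanism and then draws $p$ from it. In the second stage, its units are treated independently with probabilities $p_1,\ldots,p_{n_j}$. The usual randomized saturation design has $p_1=\cdots=p_{n_j}$.

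Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $s$, $d$, $A$ and, where it appears, the constant $b_0$ of Condition~\ref{con:spread} below. They never depend on the cluster sizes.

\section{A General Methodology for Learning Treatment Rules}\label{sec:method}

\subsection{Estimation}

Define the exponent
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
d/s&\text{for cutoff rules},\\
\max(d-1,\ d/s)&\text{for linear rules},\\
\max\{d-1,\ d/\min(s,2)\}&\text{for any other class satisfying Condition~\ref{con:dim}}.
\end{cases}
\end{equation}
The last two expressions agree when $d\ge2$. The first theorem is the main construction of the paper.

\begin{theorem}[Bias and Variance]\label{thm:design}
Let $0<\eta\le1/4$. There are a generalized two-stage design and weights $w_j(h)$, computed from the first-stage draws of cluster $j$, such that under Assumptions~\ref{asm:partial} and~\ref{asm:smooth}, for every $j$ and every $h\in\cH$,
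\[
\big|\E\{w_j(h)\oY_j(Z_j)\}-\oY_j(h_j)\big|\le\eta,\qquad
\E\{w_j(h)^2\}\le V:=C\eta^{-\kappa}\log^C(1/\eta).
\]
\end{theorem}

We explain the idea for $1<s\le2$. Approximate a rule by successively coarser rules. Its welfare is then the welfare of the coarsest one plus the effects of a sequence of increments. Consider an increment that switches a fraction $\delta$ of the units. Its effect changes by at most about $\delta r^{s-1}$ when the treatments of another fraction $r$ are altered. We can therefore measure it in a cluster where a fraction $r=(\eta/\delta)^{1/(s-1)}$ of the units is used for other increments. Ideally, one cluster measures $r/\delta$ of the $\delta^{-d}$ increments of this size, which inflates the variance by $\delta^{1-d}/r$. This factor equals $\eta^{-d/s}$ at the coarsest scale $\delta=\eta^{1/s}$, and $\eta^{1-d}$ at the finest scale $\delta=\eta$.

The obstacle is that many increments may involve the same units. Separating them by linear regression is not enough, because regression can multiply the error of a linear approximation by the square root of the dimension (Lattimore, Szepesv\'ari and Weisz, 2020). We give these shared units treatment probabilities that are uniform on $(0,1)$ and linked by a Gaussian copula. Integration by parts then shows that the bias is proportional to the size of the increment, however large the weights are.

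\subsection{Simultaneous inference}

Let $\cH_\eta$ be a maximal subset of $\cH$ whose members are more than $\eta$ apart in the distance $J^{-1}\sum_j\|h_j-h_j'\|$. It has at most $A\eta^{-d}$ members. Because the weights may be heavy tailed, we average using the function $\psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$ of Catoni (2012). For $h\in\cH_\eta$, define
\[
\widehat W(h)=\frac1{J\lambda}\sum_{j=1}^J\psi\{\lambda w_j(h)\oY_j(Z_j)\},\qquad
\lambda=\sqrt{\frac{2L}{JV}},\qquad L=\log\frac{2A\eta^{-d}}{\beta}.
\]
For any other $h\in\cH$, let $\widehat W(h)$ be the value at a nearest member of $\cH_\eta$. Let $\widehat h$ maximize $\widehat W$ over $\cH_\eta$. The only outcome data used are the cluster averages.

\begin{theorem}[Simultaneous Confidence Intervals]\label{thm:ci}
Under Assumptions~\ref{asm:partial} and~\ref{asm:smooth} and the design of Theorem~\ref{thm:design}, with probability at least $1-\beta$,
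\[
\max_{h\in\cH}|\widehat W(h)-W(h)|\le2\eta+\sqrt{2VL/J}
\quad\text{and}\quad
\max_{h\in\cH}W(h)-W(\widehat h)\le3\eta+2\sqrt{2VL/J}.
\]
\end{theorem}

\subsection{Sample size formulas}

\paragraph{General classes.} The next theorem gives a sufficient and a necessary number of clusters.

\begin{theorem}[General Sample Size Formula]\label{thm:general}
Let $0<\eps\le1/4$.
\begin{enumerate}
\item[(a)] Under Condition~\ref{con:dim}, for any cluster sizes and covariates, the procedure above with $\eta=\eps/4$ is $\eps$-accurate if
\begin{equation}\label{eq:upper}
J\ \ge\ C\eps^{-2-\kappa}\log^C(1/\eps)\log(1/\beta).
\end{equation}
\item[(b)] Suppose $\cH$ contains $M\ge2$ rules, any two of which differ on a fraction at least $C\eps^{1/s}$ of every cluster. Then every $\eps$-accurate procedure has $J\ge cM/\eps^2$.
\end{enumerate}
\end{theorem}

Consider a class that uses its full dimension, in the sense that part (b) applies with $M$ of order $\eps^{-d/s}$. The two bounds match for every such class when $s\le2$ and $(s-1)(d-1)\le1$. In this range, dimension alone determines the exponent. Beyond it, the geometry of the class matters, as we now show.

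\paragraph{Cutoff and linear rules.} A lower bound requires clusters in which different rules can be told apart.

\begin{condition}[Dispersed Covariates]\label{con:spread}
The covariates lie in $[-1,1]^d$. For some $b_0>0$ and every $j$, each open axis-parallel cube of side $\eps$ inside $[-1,1]^d$ contains at least $b_0n_j\eps^d$ units of cluster $j$.
\end{condition}

This holds with high probability if the covariates are drawn independently from a density bounded away from zero and each $n_j$ exceeds a large multiple of $\eps^{-d}\log(J/\eps)$.

\begin{theorem}[Sharp Sample Size Formulas for Cutoff and Linear Rules]\label{thm:sharp}
Suppose that $\eps\le c$ and Condition~\ref{con:spread} holds. Every $\eps$-accurate procedure, sequential or not, has
\[
J\ge c\,\eps^{-2-d/s}\ \text{ for cutoff rules},\qquad
J\ge c\,\eps^{-2-\max(d-1,\,d/s)}\ \text{ for linear rules}.
\]
These bounds match Eqn.~\eqref{eq:upper} up to logarithmic factors. For linear rules with $(s-1)(d-1)\ge1$, the bound remains valid if the outcomes are known to be additive in the treatments. For $d=1$, both bounds remain valid if stratified interference is known to hold.
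\end{theorem}

The last two statements show that two popular assumptions do not improve the exponent in leading cases. A single eligibility cutoff can be learned under general smooth interference as quickly, up to logarithms, as under stratified interference. A linear rule with $d\ge2$ and $s\ge2$ can be learned as quickly as under additivity.

Knowing the sign of the spillovers does not help either when treatment is costly. The populations used in the proofs have $|\Delta_kY_{ij}|\le1/n_j$. If each treatment costs 1 and the cost is shared within the cluster, their gross outcomes are nondecreasing in every treatment.

For cutoff rules, the upper bound also tolerates strong interactions among a few units. We may add to each $\oY_j$ any polynomial $f_j$ of degree at most $D$ with $|f_j|\le1$ and $|\Delta_if_j|\le1/n_j$, with constants then depending on $D$ (Section~\ref{app:cutoff}). Up to scale, this covers arbitrary bounded responses to neighbors in an unobserved network of bounded degree.

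\section{Theoretical Comparison of Three Designs}\label{sec:compare}

We compare the proposed design with two simpler ones. An \emph{exchangeable design} chooses the number of treated units in each cluster in any way, possibly sequentially, and then selects that many units uniformly at random. Conventional two-stage designs are exchangeable, and so are completely randomized and cluster randomized designs. A \emph{rule-randomized design} chooses a rule in $\cH$ for each cluster in any way, possibly sequentially, and applies it.

\begin{theorem}[Comparison of Designs]\label{thm:compare}
Suppose that $\eps\le c$ and Condition~\ref{con:spread} holds.
\begin{enumerate}
\item[(a)] For cutoff or linear rules, every $\eps$-accurate procedure with an exchangeable design has $J\ge c\,\eps^{-2}\exp(c\min_jn_j)$.
\item[(b)] For linear rules, every $\eps$-accurate procedure with a rule-randomized design has $J\ge c\,\eps^{-2-d}$, even if the outcomes are known to be additive. Some rule-randomized design attains this order up to logarithmic factors.
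\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{Required number of clusters of size $n$ when $s=2$, ignoring logarithms.}\label{tab}
\medskip
\begin{tabular}{lcc}\hline
Design&One cutoff&Linear rules, $d\ge2$\\\hline
Exchangeable&at least $e^{cn}\eps^{-2}$&at least $e^{cn}\eps^{-2}$\\
Rule-randomized&$\eps^{-3}$&$\eps^{-d-2}$\\
Generalized two-stage (optimal)&$\eps^{-5/2}$&$\eps^{-d-1}$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab} illustrates the comparison. An exchangeable design varies how many units are treated, but in a large cluster it barely varies their composition. A rule-randomized design varies the composition, but learns about only one candidate from each cluster. For linear rules with $s>1$, an optimal experiment must therefore use assignments that no candidate rule would produce.

\section{Concluding Remarks}\label{sec:conclusion}

We have determined, up to logarithmic factors, how many clusters are needed to learn cutoff and linear rules under unknown smooth interference. A single wave of two-stage randomization attains these numbers once its first stage may depend on covariates. Several questions remain. First, we have not optimized the constants or the logarithms. The gains over simpler designs concern large clusters and small $\eps$, and may not appear with about twenty units per cluster as in Section~\ref{sec:example}. Second, the design uses the order $s$ and the scale in Assumption~\ref{asm:smooth}. Third, when $s>d/(d-1)$, we have identified the easiest and the hardest classes of dimension $d$ but not the exponent of every class between them. Finally, sequential experiments may still help when only a few rules are nearly optimal.

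\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. \emph{Combinatorica} 10, 115--136.

Ananth, A. (2026). Optimal treatment assignment rules on networked populations. arXiv:2610.32735.

Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica} 89, 133--161.

Baird, S., Bohren, J. A., McIntosh, C. and \"Ozler, B. (2018). Optimal design of experiments in the presence of interference. \emph{Review of Economics and Statistics} 100, 844--860.

Cand\`es, E. J. (1999). Harmonic analysis of neural networks. \emph{Applied and Computational Harmonic Analysis} 6, 197--218.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 48, 1148--1185.

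Dal Torrione, E., Park, C. and Forastiere, L. (2026). Constrained stochastic policy targeting under heterogeneous partial interference. arXiv:2611.18444.

Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. \emph{ACM Symposium on Theory of Computing}.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69, 217--232.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{Journal of the American Statistical Association} 103, 832--842.

Jiang, Z., Imai, K. and Malani, A. (2023). Statistical inference and power analysis for direct and spillover effects in two-stage randomized experiments. \emph{Biometrics} 79, 2370--2381. arXiv:2011.07677.

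Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.

Kleinberg, R., Slivkins, A. and Upfal, E. (2008). Multi-armed bandits in metric spaces. \emph{ACM Symposium on Theory of Computing}.

Lattimore, T., Szepesv\'ari, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. \emph{International Conference on Machine Learning}.

Lee, T., Shraibman, A. and \v Spalek, R. (2008). A direct product theorem for discrepancy. \emph{IEEE Conference on Computational Complexity}.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. \emph{Annals of Statistics} 50, 2334--2358.

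Matou\v sek, J. (1999). \emph{Geometric Discrepancy: An Illustrated Guide}. Springer.

Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics} 17, 527--566.

Viviano, D. (2025). Policy targeting under network interference. \emph{Review of Economic Studies} 92, 1257--1292.

Viviano, D. and Rudder, J. (2026). Policy design in experiments with unknown interference. arXiv:2011.08174, version of October 2026.

Wang, X., Bastani, H., Bastani, O. and Ren, Z. (2026). Learning to target with network interference. arXiv:2605.27794.

Wang, Y., Balakrishnan, S. and Singh, A. (2018). Optimization of smooth functions with noisy observations: Local minimax rates. \emph{Advances in Neural Information Processing Systems}.

Zhang, Y. and Imai, K. (2025). Individualized policy evaluation and learning under clustered network interference. arXiv:2311.02467.
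\endgroup

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\LARGE\bf Supplementary Appendix\end{center}

Section~\ref{app:upper} proves the upper bounds, and Section~\ref{app:lower} proves the lower bounds.

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Lemmas}

The design is constructed separately for each cluster. We fix one, drop the index $j$, and identify a rule with its assignment vector. Let $F(p)=\E\{\oY(Z)\}$, where the $Z_i$ are independent Bernoulli$(p_i)$ variables. Then $F$ is the conditional mean of the observed cluster average given the first stage. It is a multilinear polynomial that equals $\oY$ on $\{0,1\}^n$.

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{asm:smooth}, the following hold for $p,p'\in[0,1]^n$.
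\begin{enumerate}
\item[(a)] $|F(p)-F(p')|\le\|p-p'\|$.
\item[(b)] If $1<s\le2$, then $|\partial_iF(p)-\partial_iF(p')|\le n^{-1}\|p-p'\|^{s-1}$.
\item[(c)] The Taylor polynomial $T$ of $F$ of degree $\ell$ at $p'$ satisfies $|F(p)-T(p)|\le\|p-p'\|^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Derivatives with a repeated index vanish, and $\partial_SF(p)=\E\{\Delta_S\oY(Z)\}$. Couple the assignments under $p$ and $p'$ so that $\E\|Z-Z'\|=\|p-p'\|$. Jensen's inequality gives
\[
|\partial_SF(p)-\partial_SF(p')|\le n^{-\ell}\|p-p'\|^\nu\qquad(|S|=\ell).
\]
This is (b) when $\ell=1$. It also shows that the $\ell$-th derivative of $t\mapsto F\{p'+t(p-p')\}$ varies by at most $\|p-p'\|^{\ell+\nu}$ on $[0,1]$, which gives (c). For every $s\geq1$ we have $|\Delta_i\oY|\le1/n$, which gives (a).
\end{proof}

The next lemma combines several mechanisms into one design.

\begin{lemma}\label{lem:pool}
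Suppose that mechanism $a=1,\ldots,m$ draws a vector $p^{(a)}$ and weights $w_a(h)$ with $\E\{w_a(h)^2\}\le t_a$. We call $t_a>0$ its cost. Suppose that, for each $h$, all but at most $K$ mechanisms have $w_a(h)\equiv0$. Then there are a generalized two-stage design and weights $w(h)$ with
\[
\E\{w(h)\oY(Z)\}=\sum_a\E\{w_a(h)F(p^{(a)})\},\qquad\E\{w(h)^2\}\le K\sum_at_a .
\]
\end{lemma}

\begin{proof}
Choose mechanism $a$ with probability $q_a=t_a/\sum_{a'}t_{a'}$, and then set $w(h)=w_a(h)/q_a$. The second moment is $\sum_a\E\{w_a(h)^2\}/q_a$.
\end{proof}

For a matrix $B$, let $\gamma(B)$ be the smallest value of $\max_x|u_x|$ over all representations $B_{xi}=u_x^\top y_i$ with $|y_i|\le1$. Adding one coordinate makes every $|y_i|$ equal to 1. This is the factorization norm. It satisfies the triangle inequality, is submultiplicative under entrywise products, and does not increase when rows or columns are deleted or repeated. Moreover,
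\begin{equation}\label{eq:dual}
\gamma(B)=\max_{P,Q}\ \|P^{1/2}BQ^{1/2}\|_*,
\end{equation}
where $\|\cdot\|_*$ is the sum of the singular values, and $P$ and $Q$ range over nonnegative diagonal matrices of trace one (Lee, Shraibman and \v Spalek, 2008). The following bound parallels the discrepancy bound in Matou\v sek (1999, Chapter 5).

\begin{lemma}\label{lem:gamma}
Under Condition~\ref{con:dim}, a matrix $B$ whose $m$ rows are rules in $\cH$ has $\gamma(B)^2\le Cm^{1-1/d}\log^2(2m)$.
\end{lemma}

\begin{proof}
Fix $P$ and $Q$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values in Eqn.~\eqref{eq:dual}. We have $\sum_i\sigma_i^2\le1$. For an integer $k\ge A$, put $\delta=(A/k)^{1/d}$. By Condition~\ref{con:dim}, there is a set of at most $k$ rows such that every row is within $Q$-distance $\delta$ of one of them. Replacing each row by that one gives a matrix $B'$ of rank at most $k$ with $\|P^{1/2}(B-B')Q^{1/2}\|_F^2\le\delta$. Hence $\sum_{i>k}\sigma_i^2\le(A/k)^{1/d}$, which also holds trivially for $k<A$. By the Cauchy--Schwarz inequality, $\sum_{k<i\le2k}\sigma_i\le Ck^{(1-1/d)/2}$. Sum over the powers of two $k<m$, and add $\sigma_1\le1$.
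\end{proof}

We now define the basic mechanism. Take a baseline assignment $z^0$, a set $U$ of units, and unit vectors $y_i$ for $i\in U$. The \emph{Gaussian mechanism} draws a standard normal vector $g$ and sets
\[
p_i=\Phi(y_i^\top g)\quad(i\in U),\qquad p_i=z^0_i\quad(i\notin U),
\]
where $\Phi$ is the standard normal distribution function.

\begin{lemma}\label{lem:gauss}
Given a vector $u$, let $v_i=u^\top y_i$ for $i\in U$ and $v_i=0$ otherwise. Put $w=2\sqrt\pi\,u^\top g$. Then $\E(w^2)=4\pi|u|^2$ and $\E\{w(p-z^0)\}=v$. If $1<s\le2$, then
\[
\big|\E\{wF(p)\}-\nabla F(z^0)^\top v\big|\le\|v\|\,(|U|/n)^{s-1}.
\]
\end{lemma}

\begin{proof}
Let $\xi_i=2\sqrt\pi\,\Phi'(y_i^\top g)$, which is nonnegative and has mean one. For any polynomial $G$, Gaussian integration by parts gives
\[
\E\{wG(p)\}=\sum_{i\in U}v_i\,\E\{\xi_i\,\partial_iG(p)\}.
\]
Taking $G(p)=p_i-z_i^0$ gives the identity for $v$. Taking $G=F$ gives the inequality, by Lemma~\ref{lem:smooth}(b) and $\|p-z^0\|\le|U|/n$.
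\end{proof}

The last lemma uses polarization to handle higher orders.

\begin{lemma}\label{lem:polar}
Consider a finite family of assignments $h$ that agree with $z^0$ outside $U$. Suppose the matrix with rows $h-z^0$ has factorization norm at most $\Gamma$, where $\Gamma\ge1$. Suppose also that a polynomial $T$ of degree at most $D$ satisfies $|F-T|\le\rho$ at all $p\in[0,1]^n$ that agree with $z^0$ outside $U$. Then there are mechanisms $a=0,\ldots,D$, not depending on $F$ or $T$ and each of cost at most $C_D\Gamma^{2D}$, such that for every $h$ in the family,
\[
\Big|\sum_{a=0}^D\E\{w_a(h)F(p^{(a)})\}-F(h)\Big|\le C_D\Gamma^D\rho .
\]
\end{lemma}

\begin{proof}
Mechanism 0 uses $p^{(0)}=z^0$ and weight 1. Let $k$ be a polynomial with $\int_0^1t^mk(t)\,dt=\bone(m=1)$ for $m=0,\ldots,D$. For $a\ge1$, run the Gaussian mechanism of the given factorization $a$ times independently. This yields vectors $q^1,\ldots,q^a$ and, for each $h$, weights $w^1,\ldots,w^a$ with $\E\{w^m(q^m-z^0)\}=h-z^0$. Draw independent uniform variables $\theta_1,\ldots,\theta_a$ on $[0,1]$, and set
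\[
p^{(a)}=z^0+\frac1a\sum_{m=1}^a\theta_m(q^m-z^0),\qquad w_a(h)=\frac{a^a}{a!}\prod_{m=1}^aw^m\,k(\theta_m).
\]
The vector $p^{(a)}$ lies in $[0,1]^n$ and agrees with $z^0$ outside $U$. By independence, $\E\{w_a(h)^2\}\le C_D\Gamma^{2a}$.

Expand $T(p^{(a)})$ as a polynomial in $\theta$. Integration against $\prod_mk(\theta_m)$ extracts the coefficient of $\theta_1\cdots\theta_a$. This coefficient is $a^{-a}\,\nabla^aT(z^0)[q^1-z^0,\ldots,q^a-z^0]$. Multilinearity and independence then give
\[
\E\{w_a(h)T(p^{(a)})\}=\frac1{a!}\nabla^aT(z^0)[h-z^0,\ldots,h-z^0].
\]
These terms sum to $T(h)$. Replacing $T$ by $F$ causes an error of at most $\rho\{1+\sum_a\E|w_a(h)|\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design} for general classes}\label{app:general}

Assumption~\ref{asm:smooth} of order $s>2$ implies the assumption of order 2, so we may suppose $s\le2$. It suffices to obtain bias $C\eta\log(1/\eta)$. We can then replace $\eta$ by $\eta/\{C'\log(1/\eta)\}$ for a large constant $C'$.

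\paragraph{Step 1: Decomposition into increments.}
Let $\delta_t=2^{-t}$. Let $\cN_t$ be a maximal set of rules whose pairwise distances $\|h-h'\|$ exceed $\delta_t$, so that $|\cN_t|\le A\delta_t^{-d}$. Give each $x\in\cN_{t+1}$ a parent $x^-\in\cN_t$ with $\|x-x^-\|\le\delta_t$. Let $t_0$ be the first index with $\delta_{t}\le\eta^{1/s}$, and let $t_1\geq t_0$ be the first index with $\delta_{t}\le\eta$. For a rule $h$, let $h^{t_1}$ be a nearest member of $\cN_{t_1}$, and let $h^t$ be the parent of $h^{t+1}$. By Lemma~\ref{lem:smooth}(a),
\begin{equation}\label{eq:chain}
\Big|F(h)-F(h^{t_0})-\sum_{t=t_0}^{t_1-1}\{F(h^{t+1})-F(h^t)\}\Big|\le\eta .
\end{equation}
For each $x\in\cN_{t_0}$, use a mechanism with $p=x$ and weight $\bone(h^{t_0}=x)$. These mechanisms estimate $F(h^{t_0})$ without bias at total cost at most $C\eta^{-d/s}$. If $s=1$, the sum in Eqn.~\eqref{eq:chain} is empty and Lemma~\ref{lem:pool} completes the proof.

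Otherwise, fix $t_0\le t<t_1$ and put
\[
\delta=\delta_t\in(\eta,\eta^{1/s}],\qquad r=(\eta/\delta)^{1/(s-1)}\in[\delta,1].
\]
By Condition~\ref{con:dim}, we can split $\cN_{t+1}$ into $G\le Ar^{-d}$ nonempty groups, each within distance $r$ of a baseline rule. Consider a group with $m$ members and baseline $z^0$. For a member $x$, let $v_x=x-x^-$. The segment from $x^-$ to $x$ stays within distance $2r$ of $z^0$. Lemma~\ref{lem:smooth}(b) therefore gives
\begin{equation}\label{eq:linear}
|F(x)-F(x^-)-\nabla F(z^0)^\top v_x|\le\delta(2r)^{s-1}\le2\eta .
\end{equation}
Let $L_i$ be the number of members $x$ of the group with $v_{xi}\ne0$, and put $\Lambda=\max(1,m\delta/r)$. Call unit $i$ \emph{heavy} if $L_i>\Lambda$ and \emph{light} otherwise. Write $v_x=v_x'+v_x''$ for the parts supported on the heavy and the light units, respectively. We estimate the two parts by separate mechanisms.

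\paragraph{Step 2: Heavy units.}
Since $\sum_iL_i\le nm\delta$, the set $U$ of heavy units has $|U|/n\le m\delta/\Lambda\le r$. On $U$, the matrix with rows $v_x'$ is the difference of two matrices of rules. By Lemma~\ref{lem:gamma}, its squared factorization norm is at most $Cm^{1-1/d}\log^2(2m)$. By Lemma~\ref{lem:gauss}, a single Gaussian mechanism with cost of this order estimates every $\nabla F(z^0)^\top v_x'$ with bias at most $\delta r^{s-1}=\eta$.

\paragraph{Step 3: Light units.}
The second mechanism selects each member of the group independently with probability $q=1/(2\Lambda)$. Let $U$ now be the set of units that lie in the support of $v_x''$ for exactly one selected $x$. Given that $x$ is selected, a unit $i$ in the support of $v_x''$ belongs to $U$ with probability
\[
\omega_i=(1-q)^{L_i-1}\ge1-q\Lambda=1/2 .
\]
For each selected $x$, define $\widetilde v_{xi}=v_{xi}''\,\bone(i\in U)/\omega_i$ on that support, and $\widetilde v_{xi}=0$ elsewhere. Then
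\[
\E(\widetilde v_x\mid x\text{ selected})=v_x'',\qquad\|\widetilde v_x\|\le2\delta,\qquad
\E(|U|/n\mid x\text{ selected})\le\delta+qm\delta\le2r .
\]
The vectors $\widetilde v_x$ have disjoint supports and entries bounded by 2. With orthonormal vectors $e_x$, they have the factorization $u_x=2e_x$ and $y_i=(\widetilde v_{xi}/2)e_x$ for $i$ in the support of $\widetilde v_x$. Extend the $y_i$ to unit vectors and run the Gaussian mechanism on $U$ with baseline $z^0$. Give $x$ the weight of Lemma~\ref{lem:gauss} multiplied by $\bone(x\text{ selected})/q$.

This weight has second moment $16\pi/q=32\pi\Lambda$. Apply Lemma~\ref{lem:gauss} conditionally on the selection, and then Jensen's inequality with $s-1\le1$. The bias for $\nabla F(z^0)^\top v_x''$ is at most $2\delta(2r)^{s-1}\le4\eta$.

\paragraph{Step 4: Total cost.}
The group sizes $m_1,\ldots,m_G$ sum to $M=|\cN_{t+1}|\le C\delta^{-d}$. By H\"older's inequality and $r\ge\delta$,
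\[
\sum_{k=1}^Gm_k^{1-1/d}\le G^{1/d}M^{1-1/d}\le C\frac{\delta^{1-d}}r,\qquad
\sum_{k=1}^G\max\Big(1,\frac{m_k\delta}r\Big)\le G+\frac{M\delta}r\le C\frac{\delta^{1-d}}r .
\]
For fixed $\eta$, the quantity $\delta^{1-d}/r$ is proportional to a power of $\delta$. It is therefore bounded by the larger of its values at $\delta=\eta$ and $\delta=\eta^{1/s}$, which are $\eta^{1-d}$ and $\eta^{-d/s}$. Hence each level $t$ costs at most $C\eta^{-\kappa}\log^2(1/\eta)$.

There are at most $C\log(1/\eta)$ levels. At level $t$, a rule $h$ uses only the two mechanisms of the group containing $h^{t+1}$, with the weights of $x=h^{t+1}$. By Eqn.~\eqref{eq:linear} and Steps 2 and 3, its bias at that level is at most $7\eta$. Lemma~\ref{lem:pool} and Eqn.~\eqref{eq:chain} give bias at most $C\eta\log(1/\eta)$ and second moment at most $C\eta^{-\kappa}\log^4(1/\eta)$. This also covers linear rules with $d\ge2$. \qed

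\subsection{Proof of Theorem~\ref{thm:design} for cutoff rules}\label{app:cutoff}

It suffices to obtain bias $C\eta$. For each covariate, order the units, breaking ties arbitrarily. Each cutoff selects an initial segment of the corresponding order. Round its length down to a multiple of $\lceil\eta n\rceil$. This changes a rule by at most $d\eta$ in $\|\cdot\|$, and hence changes $F$ by at most $d\eta$. We give each rule the weights of its rounded version.

A rounded segment consists of at most $1/\eta$ consecutive blocks of units. It is a disjoint union of $O\{\log(1/\eta)\}$ dyadic intervals of blocks, and each unit lies in $O\{\log(1/\eta)\}$ such intervals. The matrix of rounded segments therefore has factorization norm $O\{\log(1/\eta)\}$. A Boolean function $\chi$ is a multilinear polynomial of degree at most $d$ whose coefficients are bounded in terms of $d$. Thus, for fixed $\chi$, the matrix of rounded rules, minus any fixed assignment, has factorization norm at most $\Gamma=C\log^d(1/\eta)$.

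Put $r=(\eta/\Gamma^\ell)^{1/s}$. Group the rounded rules by $\chi$ and by the integers $\lfloor m_k/(rn)\rfloor$, where $m_1,\ldots,m_d$ are the segment lengths. There are at most $Cr^{-d}$ groups. Within a group, each $m_k$ varies by less than $rn$. All rules in the group therefore agree outside a set $U$ with $|U|\le drn$.

Take any member of the group as $z^0$. By Lemma~\ref{lem:smooth}(c), Lemma~\ref{lem:polar} applies with $D=\ell$ and $\rho=(dr)^s$. The bias is at most $C\Gamma^\ell r^s=C\eta$. The total cost is at most
\[
Cr^{-d}\Gamma^{2\ell}\le C\eta^{-d/s}\log^C(1/\eta),
\]
and each rule uses $\ell+1$ mechanisms. Lemma~\ref{lem:pool} completes the proof. This also covers linear rules with $d=1$, whose assignments are those of cutoff rules.

For the extension stated after Theorem~\ref{thm:sharp}, add the multilinear extension of $f_j$ to the Taylor polynomial, and replace $\ell$ by $\max(\ell,D)$ in Lemma~\ref{lem:polar} and in the definition of $r$. The error $\rho$ is unchanged. The bound on the outcomes and the Lipschitz constant at most double. \qed

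\subsection{Proofs of Theorems~\ref{thm:ci} and~\ref{thm:general}(a)}

Fix $h\in\cH_\eta$. The variables $R_j=w_j(h)\oY_j(Z_j)$ are independent, and $\E(R_j^2)\le V$ because $|\oY_j|\le1$. Since $e^{\pm\psi(x)}\le1\pm x+x^2/2$,
\[
\E\exp\Big\{\pm\sum_j\psi(\lambda R_j)\Big\}\le\exp\Big\{\pm\lambda\sum_j\E(R_j)+J\lambda^2V/2\Big\}.
\]
By Markov's inequality, with probability at least $1-2e^{-L}$,
\[
\Big|\widehat W(h)-\frac1J\sum_j\E(R_j)\Big|\le\frac{\lambda V}2+\frac L{J\lambda}=\sqrt{2VL/J}.
\]
A union bound and Theorem~\ref{thm:design} show that, with probability at least $1-\beta$, we have $|\widehat W-W|\le\eta+\sqrt{2VL/J}$ on $\cH_\eta$. By Lemma~\ref{lem:smooth}(a), the welfare of any rule is within $\eta$ of the welfare of its nearest member of $\cH_\eta$. Both claims of Theorem~\ref{thm:ci} follow. With $\eta=\eps/4$, the regret is at most $\eps$ once $J\ge128VL/\eps^2$. This proves Theorem~\ref{thm:general}(a). \qed

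\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Lemmas}

Let $\alpha_1,\ldots,\alpha_J$ be independent with density $q(y)=2\cos^2(\pi y)$ on $[-1/2,1/2]$. Given a procedure, let $P_0$ and $\E_0$ refer to the experiment with $Y_{ij}(z)=\alpha_j$. Call functions $f_j:\{0,1\}^{n_j}\to[-1/2,1/2]$, $j=1,\ldots,J$, an \emph{alternative} if they satisfy the inequalities of Assumption~\ref{asm:smooth} and there are $h,h'\in\cH$ with
\[
\frac1J\sum_j\{f_j(h_j)-f_j(h_j')\}>2\eps .
\]

\begin{lemma}\label{lem:test}
For every $\eps$-accurate procedure and every alternative, $\sum_j\E_0\{f_j(Z_j)^2\}\ge1/2500$. Accuracy is needed only for the populations $Y_{ij}(z)=\alpha_j\pm f_j(z)$.
\end{lemma}

\begin{proof}
These populations satisfy both assumptions for every value of $\alpha$. Let $P_\pm$ be the resulting laws of the data and the external randomness, averaged over $\alpha$. All units in a cluster have the same outcome, so each cluster yields one number. Differences in welfare do not depend on $\alpha$.

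No rule is within $\eps$ of the best under both signs. After changing the sign if necessary, the event $E$ that $\widehat h$ fails under the plus sign thus has $P_0(E)\ge0.5$, whereas $P_+(E)\le0.2$.

Put $\tau=0.004$ and $H=\{\sum_jf_j(Z_j)^2\le\tau\}$. Define a third law $P'$ under which the outcome of cluster $j$ is $\alpha_j+f_j(Z_j)$ if $\sum_{k\le j}f_k(Z_k)^2\le\tau$, and is $\alpha_j$ otherwise. Then $P'$ and $P_+$ agree on subsets of $H$. The squared shifts used by $P'$ sum to at most $\tau$ on every path.

Since $\int\{(\sqrt q)'\}^2=\pi^2$, we have $\int\sqrt{q(y)q(y-t)}\,dy\ge1-\pi^2t^2/2$. Condition on the external randomness and integrate the outcomes from the last cluster to the first, using $(1-a)(1-b)\ge1-a-b$ for $a,b\geq0$. This shows that the Hellinger affinity between $P_0$ and $P'$ is at least $1-\pi^2\tau/2$. Their total variation distance is therefore at most $\pi\sqrt\tau<0.2$. Hence
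\[
0.5\le P_0(E)\le P_0(H^c)+P'(E\cap H)+0.2\le P_0(H^c)+0.4 .
\]
Markov's inequality gives $\sum_j\E_0\{f_j(Z_j)^2\}\ge0.1\tau$.
\end{proof}

Fix an infinitely differentiable function $\varphi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and has $\varphi(0)=1$.

\begin{lemma}\label{lem:bump}
Let $e(z)$ be an affine function on $\{0,1\}^n$ with slopes $\pm1/n$. If $C\eps^{1/s}\le r\le1$ for a sufficiently large $C$, then $f(z)=3\eps\,\varphi\{e(z)/r\}$ is bounded by $1/2$ and satisfies the inequalities of Assumption~\ref{asm:smooth}.
\end{lemma}

\begin{proof}
Let $G(t)=3\eps\varphi(t/r)$. Its derivatives of orders $0,\ldots,\ell$, and the $\nu$-H\"older constant of $G^{(\ell)}$, are at most a constant times $\eps r^{-s}$. They are thus at most $1/2$. We have
\[
\Delta_Sf(z)=\pm n^{-|S|}\,\E\big[G^{(|S|)}\{e(z^*)\}\big],
\]
where the sign depends only on $S$, and $z^*$ replaces the coordinates in $S$ by independent uniform variables on $[0,1]$. Using the same uniform variables for $z'$ changes the argument by at most $\|z-z'\|$. Both inequalities follow.
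\end{proof}

The lemma applies to $e(z)=\|z-h_j\|$, which is affine on $\{0,1\}^n$. We will also use the following consequence of Condition~\ref{con:spread}: every axis-parallel cube of side $b\ge\eps$ in $[-1,1]^d$ contains at least $b_0(b/2)^dn_j$ units of cluster $j$ in its interior.

\begin{lemma}\label{lem:ridge}
Suppose $\eps\le c$ and Condition~\ref{con:spread} holds. For linear rules, there is a random alternative whose functions $f_j$ are affine and satisfy $\E\{f_j(z)^2\}\le C\eps^{d+1}$ for every $j$ and every fixed $z$. If $z$ is induced by a linear rule, the bound improves to $C\eps^{d+2}$.
\end{lemma}

\begin{proof}
Partition $[-1,1]^d$ into equal cubes, called cells, of side $b\in[K\eps,2K\eps]$, where $K\geq1$ is a large constant. Let $\delta=2\sqrt d\,b$, which exceeds the diameter of a cell. Given $j$ and $z$, define $\zeta(x)$ for $|x|\le1$ as the treated proportion among the units of cluster $j$ in the cell containing $x$. Set $\zeta(x)=0$ for $|x|>1$.

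Let $k$ be a bounded odd function supported on $1\le|u|\le2$ with
\[
\int_1^2k(u)\,du=\frac12,\qquad\int_1^2u^mk(u)\,du=0\quad(m=1,\ldots,d).
\]
It can be taken to be a polynomial on $[1,2]$. Draw $\theta$ uniformly from the unit sphere and, independently, $t$ uniformly from $[-1/2,1/2]$. Use the same draw for all clusters, and put
\[
g_j(z)=\frac1\delta\int\zeta(x)\,k\Big(\frac{\theta^\top x-t}\delta\Big)\,dx .
\]
This function is affine in $z$ and bounded by $C$. Switching one unit changes $\zeta$ by at most $C/(n_jb^d)$ on one cell. Hence $|\Delta_ig_j|\le C/(n_j\delta)$, where $C$ does not depend on $K$.

Let $h^\pm(x)=\bone\{\pm(\theta^\top x-t)>0\}$. Any cell on which the integrand is nonzero lies strictly on one side of the hyperplane $\theta^\top x=t$. Let $a(t)$ be the volume of the section of the unit ball at height $t$, which is proportional to $(1-t^2)^{(d-1)/2}$. For small $\delta$,
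\[
g_j(h_j^+)-g_j(h_j^-)=\int\mathrm{sign}(u)\,k(u)\,a(t+\delta u)\,du=a(t)+O(\delta)\ge c_1,
\]
where $c_1>0$ depends only on $d$. Set $f_j=(3\eps/c_1)g_j$. Choose $K$ large enough that $|\Delta_if_j|\le1/n_j$, and then $\eps$ small enough that $|f_j|\le1/2$ and the last display holds. Since each $f_j$ is affine, this is an alternative for every $s$.

We now bound the second moment, writing hats for Fourier transforms. The moments of $k$ of orders $0,\ldots,d$ vanish, so $|\widehat k(\omega)|\le C\min(1,|\omega|^{d+1})$. In particular, $|\widehat k(\omega)|^2\le C|\omega|^{d-1}\min(1,\omega^2)$. As a function of $t\in\mathbb R$, $g_j(z)$ has a Fourier transform of modulus $|\widehat\zeta(\omega\theta)\,\widehat k(\delta\omega)|$. Plancherel's identity and polar coordinates give
\begin{align*}
\E\{g_j(z)^2\}
&\le C\int_{|\theta|=1}\int_{\mathbb R}|\widehat\zeta(\omega\theta)|^2\,|\widehat k(\delta\omega)|^2\,d\omega\,d\theta\\
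&\le C\delta^{d-1}\int_{\mathbb R^d}|\widehat\zeta(\xi)|^2\min(1,\delta^2|\xi|^2)\,d\xi\\
&\le C\delta^{d-1}\sup_{|y|\le\delta}\int\{\zeta(x+y)-\zeta(x)\}^2\,dx .
\end{align*}
The last step holds because the average of $1-\cos(y^\top\xi)$ over $|y|\le\delta$ is at least $c\min(1,\delta^2|\xi|^2)$.

The final integral is always at most $C$. If $z$ is induced by a linear rule, its integrand vanishes except at points within $2\delta$ of the unit sphere or of that rule's hyperplane. The integral is then at most $C\delta$. Multiplying by $(3\eps/c_1)^2$ and using $\delta\le C\eps$ proves both bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}(b)}

Let $2r$ be the assumed separation. For each of the $M$ rules $h$, define $f_j^h(z)=3\eps\,\varphi(\|z-h_j\|/r)$. This function equals $3\eps$ at $h_j$ and vanishes at the other $M-1$ rules. By Lemma~\ref{lem:bump}, it gives an alternative. For each $j$, the $M$ functions have disjoint supports. Summing the inequality of Lemma~\ref{lem:test} over $h$ gives $M/2500\le9\eps^2J$. \qed

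\subsection{Proof of Theorem~\ref{thm:sharp}}

We first show that, for $\eps\le b\le c$, each class contains at least $cb^{-d}$ rules whose pairwise distances are at least $cb$ in every cluster. By Condition~\ref{con:spread}, it suffices that any two of the rules disagree on $cb^{1-d}$ disjoint open cubes of side $b$.

For cutoff rules, take $\bone(x_1\le t_1,\ldots,x_d\le t_d)$, where each $t_k\in[0,1]$ is a multiple of $b$. Two such rules with $t_k<t_k'$ disagree wherever $x_k\in(t_k,t_k')$ and the other coordinates are negative. This region contains the required cubes.

For linear rules, take $\bone(x_d>a_0+\sum_{k<d}a_kx_k)$, where each coefficient is a multiple of $4b$ of absolute value at most $1/(2d)$. Consider two such rules. There is a box of values of $(x_1,\ldots,x_{d-1})$, with $1/2\le|x_k|\le1$, on which all nonzero terms in the difference of their boundary functions have the same sign. On this box the boundaries differ by at least $2b$. Each boundary stays in $[-1/2,1/2]$ and varies by at most $b/2$ over a $(d-1)$-dimensional cube of side $b$. Above each such cube in the box, a cube of side $b$ therefore fits between the boundaries. This gives $\lfloor1/(2b)\rfloor^{d-1}$ disjoint cubes.

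Taking $b$ to be a large multiple of $\eps^{1/s}$ in Theorem~\ref{thm:general}(b) yields $J\ge c\eps^{-2-d/s}$ for both classes.

When $d=1$, the chosen rules are nested. Their distances then equal the differences between their treated proportions. In the proof of Theorem~\ref{thm:general}(b), we may therefore replace $\|z-h_j\|$ by the treated proportion of $z$ minus that of $h_j$. The resulting populations satisfy stratified interference.

Finally, for linear rules, average the inequality of Lemma~\ref{lem:test} over the random alternative of Lemma~\ref{lem:ridge}. The law $P_0$ does not depend on the alternative, even for a sequential design. Hence $1/2500\le CJ\eps^{d+1}$, and only additive populations have been used. The exponent $d+1$ is at least $2+d/s$ exactly when $(s-1)(d-1)\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}

For (a), take $h(x)=\bone(x_1>0)$, which belongs to both classes. By Condition~\ref{con:spread}, it treats a proportion between $\mu$ and $1-\mu$ of every cluster, for a constant $\mu>0$. Put $r=\mu^2/4$ and $f_j(z)=3\eps\,\varphi(\|z-h_j\|/r)$. Comparing $h$ with the rule that treats nobody shows, by Lemma~\ref{lem:bump}, that this is an alternative for small $\eps$.

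If $\|Z_j-h_j\|<r$, then the treated proportion exceeds $1-\mu/4$ among the units selected by $h$, while it is below $1-3\mu/4$ in the whole cluster. Under an exchangeable design, given the number treated, the first proportion is the mean of a sample of size at least $\mu n_j$ drawn without replacement. The second is the corresponding population mean. By the inequality of Hoeffding (1963), they differ by this much with probability at most $\exp(-\mu^3n_j/2)$. Lemma~\ref{lem:test} gives
\[
1/2500\le9\eps^2J\exp\big(-\mu^3\min_jn_j/2\big).
\]

For (b), every $Z_j$ is induced by a linear rule. Lemma~\ref{lem:test} and the second bound of Lemma~\ref{lem:ridge} give $1/2500\le CJ\eps^{d+2}$. Conversely, Assumption~\ref{asm:smooth} of any order implies the assumption of order 1. The design of Section~\ref{app:general} for $s=1$ is rule-randomized and has $\kappa=d$. \qed

\end{document}
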